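# On maximum depth classifiers beyond elliptic symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum depth classifiers are known to attain the Bayes risk when the competing populations are translates of one unimodal elliptic distribution. This article asks whether ellipticity is needed. In every dimension $d\ge2$, we construct an infinite dimensional family of positive, symmetric, unimodal and non-elliptic densities that are increasing functions of their own simplicial depth. Some have Gaussian tails, and an infinite dimensional subfamily consists of smooth densities *equal* to their simplicial depth. On this subfamily, a depth based classifier with no smoothing parameter approaches the Bayes risk at the rate $n^{-1/2}$, even when the priors, scatters and shapes differ. We show that ellipticity is not necessary for half-space depth either, but that it is necessary for simplicial volume depth.

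**Keywords and Phrases :** Bayes risk, depth contours, elliptic symmetry, fixed point, half-space depth, location shift models, simplicial depth, Volterra equation.

## 1 Introduction : depth contours and Bayes optimality

A depth function orders the points of $R^d$ from the center of a distribution outwards, while the Bayes rule orders them by density. A maximum depth classifier uses the first ordering in place of the second, so its optimality depends on when the two agree. We study this question for three depth functions. Throughout, $d\ge2$, $S[\cdots]$ is the simplex with the given vertices, and $X_0,X_1,\ldots$ are independent observations from the density under discussion.

- Half-space depth (Tukey, 1975) is $HD(f,x)=\inf_H\int_Hf$, where $H$ runs over the closed half-spaces containing $x$.

- Simplicial depth (Liu, 1990) is $SD(f,x)=P\{x\in S[X_0,\ldots,X_d]\}$.

- Simplicial volume depth (Oja, 1983; Zuo and Serfling, 2000) is $SVD^\delta(f,x)=[1+E(\mathrm{vol}\,S[x,X_1,\ldots,X_d])^\delta]^{-1}$. We omit the usual standardization, which plays no role in location shift models.

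The sample version of HD uses the empirical distribution, and those of SD and SVD are U-statistics. Consider $J$ populations with densities $f_j$, priors $\pi_j$ and training sample sizes $n_j$. The maximum depth classifier chooses a population in which the sample depth of $x$ is largest. We write $\Delta_{\mathbf n}$ for its average misclassification rate and $\Delta$ for the Bayes risk. A depth will be called *Bayes consistent at $g$* if $\Delta_{\mathbf n}\to\Delta$ as $\min_jn_j\to\infty$ in every equal prior problem with $f_j(x)=g(x-\mu_j)$. As in Ghosh and Chaudhuri (2005), population densities are continuous and positive on $R^d$. This excludes trivial examples like the uniform distribution on a convex body.

Ghosh and Chaudhuri (2005, Theorems 2.1 and 2.3) proved that HD and SD are Bayes consistent at every unimodal elliptic density, and so is $SVD^\delta$ for $\delta\ge1$ under a moment condition. Later optimality results for global depths also rely mainly on ellipticity (see e.g., Li, Cuesta-Albertos and Liu, 2012). There has been some evidence that this assumption is essential. Dutta, Ghosh and Chaudhuri (2011) showed that the HD contours of a unimodal $l_p$-symmetric distribution match its density contours only for $p=2$. Wider models have been handled by changing the depth (Dutta and Ghosh, 2016) or by localizing the classifier (see e.g., Paindaveine and Van Bever, 2015). To our knowledge, no continuous positive non-elliptic density was known at which HD or SD is Bayes consistent, and no general converse was known for any of the three depths.

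This article decides the converse for all three. Section 2 contains the main result, which concerns SD. Section 3 treats HD and SVD. All proofs are given in the Appendix.

## 2 Simplicial depth classifiers for non-elliptic populations

Let $|x|$ be the Euclidean norm. For a density $f$ with a finite mean, define

$$\|x\|_f=(d+1)\,E|\det(x,X_2-X_1,\ldots,X_d-X_1)|,\qquad \psi_f(x)=d\,\|x\|_f^{1/d}.$$

Let $\Gamma$ be a finite group of orthogonal matrices that contains $-I$ and leaves no nontrivial subspace invariant. The permutations and sign changes of the co-ordinates form one such group. The $\Gamma$-invariant functions on the unit sphere form an infinite dimensional space.

**Theorem 2.1 :** *Let $q$ be any $\Gamma$-invariant $C^2$ function on the unit sphere, and let $\gamma\ge1$. Put $b=(d^2-1)/2$ if $\gamma=1$ and $b=0$ otherwise. Then there are a continuous, positive, $\Gamma$-invariant density $g$ and a continuous, strictly increasing function $\theta$ such that*

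$$g(x)=\theta\{SD(g,x)\}\quad\text{for all }x,\tag{2.1}$$

*and, as $|x|\to\infty$,*

$$\{-\log g(x)\}^{1/\gamma}=\psi_g(x)+b\log\psi_g(x)-q(x/|x|)+\text{constant}+o(1).\tag{2.2}$$

*Further,*

*(i) $g(kx)\le g(x)$ for all $x$ and $k>1$;*

*(ii) $g$ is not elliptically symmetric unless $q$ is constant, and for fixed $\gamma$ the densities obtained from $q_1$ and $q_2$ are not affinely equivalent unless $q_1$ and $q_2$ agree up to an orthogonal transformation and an additive constant;*

*(iii) for $\gamma=1$, $g$ is infinitely differentiable and $g(x)=SD(g,x)$ for all $x$.*

The choices $\gamma=d$ and $\gamma=2d$ give tails of exponential and Gaussian type, respectively. On the real line, the equation $g=SD(g,\cdot)$ becomes $G'=2G(1-G)$ for the distribution function $G$, and its only positive solutions are the translates of one logistic density. By part (iii), the same equation has infinitely many degrees of freedom as soon as $d\ge2$.

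The source of this freedom can be described informally. A random simplex covering a distant point $x$ usually has $d$ vertices in the bulk of the distribution and one just behind $x$. Far from the center, (2.1) therefore nearly separates into one equation for each ray. Each of these has a constant of integration, and $q$ prescribes these constants.

### 2.1 Misclassification rates and asymptotic optimality

Let $\mathcal G$ be the family of densities given by Theorem 2.1 with $\gamma=1$. Write $SD_{n_j}(j,x)$ for the sample depth in the $j$-th population, and $V_j$ for the average volume of the simplices spanned by its training sample.

**Theorem 2.2 :** *(i) SD is Bayes consistent at every nonsingular affine image of a density given by Theorem 2.1.*

*(ii) Suppose that each $f_j$ is a nonsingular affine image of some $g_j\in\mathcal G$, where both the map and $g_j$ may depend on $j$. For arbitrary priors and $n_j\ge d+1$, the average misclassification rate $\Delta^*_{\mathbf n}$ of the classifier*

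$$\mathsf d^*(x)=\arg\max_j\ \pi_j\,SD_{n_j}(j,x)/V_j$$

*satisfies*

$$\Delta^*_{\mathbf n}-\Delta\le2\sum_{j=1}^J\pi_j\sqrt{\frac{d+1}{n_j}}\int\sqrt{g_j(x)}\,dx,$$

*and these integrals are finite.*

Thus, on an infinite dimensional family of shapes, normalized simplicial depth is a $\sqrt n$-consistent density estimate. The depth based density estimates of Fraiman, Liu and Meloche (1997) and Ghosh and Chaudhuri (2005, Section 5) allow an unknown link between depth and density, and they require smoothing. Here the link is known and the shape is unknown.

## 3 Half-space depth and simplicial volume depth

For HD, the non-elliptic examples arise in a different way, and they can have nearly any convex shape.

**Theorem 3.1 :** *Let $K$ be a convex body in $R^d$, let $\epsilon>0$, and let $\phi$ be a positive continuous function on $R^d$. There are a continuous positive density $g$ and a continuous, strictly increasing function $\theta$ such that*

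$$g=\theta\{HD(g,\cdot)\},\qquad\int|g-1_K/\mathrm{vol}\,K|<\epsilon,$$

*and $g\le\phi$ outside a bounded set. HD is Bayes consistent at $g$. If $K$ is not an ellipsoid and $\epsilon$ is small, $g$ is not elliptically symmetric.*

So the coincidence of HD contours and density contours does not characterize ellipticity, however light the tails are. The proof uses the relation between HD regions and floating bodies (see Nagy, Schütt and Werner, 2019). A related geometric question is the homothety problem of Schütt and Werner (1994). For that problem, Alfonseca, Nazarov, Ryabogin, Stancu and Yaskin found asymmetric planar counterexamples near the disc. We also perturb a ball asymmetrically, but we do not need a body homothetic to its floating body.

For SVD, the theorem of Ghosh and Chaudhuri has an exact converse.

**Theorem 3.2 :** *Let $\delta\ge1$, and let $g$ be a continuous positive density with $\int|x|^\delta g(x)dx<\infty$. If $SVD^\delta$ is Bayes consistent at $g$, then $g$ is elliptically symmetric and non-increasing along rays from its center.*

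The proof is an infinitesimal form of the Steiner symmetrization argument for random simplices (see Groemer, 1973). The use of symmetrization to identify all stationary points of a functional is borrowed from Carrillo, Hittmeir, Volzone and Yao (2019) and Milman, Shabelman and Yehudayoff (2025).

## 4 Concluding remarks

The three classifiers have the same limit in unimodal elliptic location models, but they are optimal on different sets of populations. The SVD classifier is tied to ellipticity. The SD classifier is optimal on a family indexed by a function on the sphere, and at each non-elliptic member of that family, every $SVD^\delta$ classifier with $\delta\ge1$ is inconsistent for some shift.

Theorem 2.1 is an existence result. We have not proved that $q$ determines $g$, or that the contours of $g$ are convex. The densities in Theorem 3.1 decrease in widely spaced steps, so that theorem says nothing about regularly decaying tails. The converse problems for spatial, majority and projection depth are not settled here.

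## Appendix : Proofs

In Lemmas 2.1–2.5, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $d,\Gamma,q$ and $\gamma$. They may change from line to line. The ball of radius $r$ about the origin is $B_r$.

**Lemma 2.1 :** There is a constant $c_1=c_1(d)>0$ with the following property. If $F\le d+1$ is a $\Gamma$-invariant density and $\int_{B_r}F\ge1/2$, then for every $y$,

$$E\big(\mathrm{vol}\,S[y,X_1,\ldots,X_d];\ X_1,\ldots,X_d\in B_r\big)\ge c_1|y|.$$

**Proof of Lemma 2.1 :** The eigenspaces of a symmetric matrix commuting with $\Gamma$ are $\Gamma$-invariant, so such a matrix is a multiple of $I$. This applies to $E(XX'/|X|;X\in B_r)$. Define $r_*$ by $(d+1)\mathrm{vol}\,B_{r_*}=1/4$. For a unit vector $u$ and a real number $a$, central symmetry gives

$$E(|u'X-a|;X\in B_r)\ge E(|u'X|;X\in B_r)\ge E\Big(\frac{(u'X)^2}{|X|};X\in B_r\Big)=\frac{E(|X|;X\in B_r)}d\ge\frac{r_*}{4d}.$$

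Now $d!\,\mathrm{vol}\,S$ is $|X_1-y|$ times the product, over $i\ge2$, of the distances from $X_i$ to the affine hull of $y,X_1,\ldots,X_{i-1}$. Each such hull lies in a hyperplane. Integrate out $X_d,\ldots,X_2$ in turn, and use $E(|X_1-y|;X_1\in B_r)\ge|y|/2$, which also follows from symmetry. □

Fix $r_1\ge2/c_1$ with $\mathrm{vol}\,B_{r_1}\ge1$. Put $a_0=1/2$ and $a_{k+1}=2^{d-1}3^{-k-1}a_k$. Let $\mathcal C$ be the set of $\Gamma$-invariant densities $F\le d+1$ such that

$$\int_{|x|>3^kr_1}F\le a_k\quad\text{for all }k\ge0.$$

This set is nonempty, convex and closed in $L^1$, and moments of each order are bounded uniformly on it. By the Dunford–Pettis theorem it is weakly compact in $L^1$. Its weak topology is metrizable because $L^1$ is separable. For $F\in\mathcal C$, define

$$\xi_F(x)=\psi_F(x)+b\log\psi_F(x)-q(x/|x|),\qquad\xi_F(0)=-\infty.$$

**Lemma 2.2 :** For all $F\in\mathcal C$, we have $c|x|\le\|x\|_F\le C|x|$. There is a number $z_0$ such that $\{\xi_F\le z\}$ is convex and contains $B_{r_1}$ for all $F\in\mathcal C$ and $z\ge z_0$.

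**Proof of Lemma 2.2 :** The upper bound follows from the moment bounds. Let $\Pi=\{x:u'x=t\}$, and let $A$ be the $(d-1)$-dimensional volume of $S[x_1,\ldots,x_d]$. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7) expresses Lebesgue measure on $(R^d)^d$ as a constant times $A\,dx_1\cdots dx_d\,dt\,du$, where $x_i\in\Pi$ and $|u|=1$. Hence

$$\|x\|_F=c\int_{|u|=1}|u'x|\,m_F(u)\,du,\qquad m_F(u)=\int_R\int_{\Pi^d}A^2\prod_iF(x_i)\,dx_1\cdots dx_d\,dt.$$

Put $\rho(t)=\int_\Pi F$. For almost every $t$ with $\rho(t)>0$, the density $F/\rho$ on $\Pi$ has a finite dispersion matrix $\Sigma$, and under this density $EA^2=d\det\Sigma/(d-1)!$. By Markov's inequality, half of its mass lies in an ellipsoid of volume $C(\det\Sigma)^{1/2}$. Since $F/\rho\le(d+1)/\rho$, we get $\det\Sigma\ge c\rho^2$. As $\int_{-r_1}^{r_1}\rho\ge1/2$, Hölder's inequality gives $m_F(u)\ge c\int\rho^{d+2}dt\ge c$. So $\|x\|_F-c_2|x|$ is a seminorm for a constant $c_2>0$, which proves the lower bound.

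Let $\Psi$ be the inverse of $t\mapsto t+b\log t$. For large $z$,

$$\{\xi_F\le z\}=\{x:e_z(x)\|x\|_F\le(\Psi(z)/d)^d\},\qquad e_z(x)=\Big\{\frac{\Psi(z)}{\Psi(z+q(x/|x|))}\Big\}^d,$$

and $e_z\to1$ in $C^2$ on the unit sphere. Suppose first that the seminorm is smooth away from the origin. On the unit sphere, the second derivative of $e_z\|\cdot\|_F$ in any unit tangent direction is at least $c_2\min e_z-C\|e_z-1\|_{C^2}$. This is positive for large $z$, uniformly in $F$. The function is homogeneous of degree one, so it is convex. The general case follows by approximating the seminorm by smooth norms. Finally, $\xi_F\le C$ on $B_{r_1}$. □

We order the vertices of a simplex by the function

$$N_F(x)=\max\{|x|,\ e^{\xi_F(x)}-e^{z_0}\}.$$

Its sublevel sets are convex by Lemma 2.2. It increases strictly along rays, so its level sets have measure zero. It equals $|x|$ on $B_{r_1}$. Since $\{\xi_F\le z\}\subset B_{Cz^d}$ for large $z$, there is a number $z_1$, independent of $F$, such that

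$$N_F(y)\ge N_F(x)\iff\xi_F(y)\ge\xi_F(x),\qquad\text{whenever }\xi_F(x)\ge z_1.\tag{A.1}$$

With $X_i\sim F$, define

$$k_F(x,y)=(d+1)P\{x\in S[y,X_1,\ldots,X_d],\ \max_iN_F(X_i)\le N_F(y)\},\qquad L_Fw(x)=\int k_F(x,y)w(y)\,dy.$$

The condition on $N_F$ holds automatically when $\max_i|X_i|\le r_1\le|y|$.

**Lemma 2.3 :** Let $F\in\mathcal C$.

(a) $L_FF=SD(F,\cdot)$. Also $0\le k_F\le d+1$, and $k_F(x,y)=0$ if $N_F(y)<N_F(x)$.

(b) If $F_n\to F$ weakly in $\mathcal C$, $w_n\to w$ weakly in $L^1$ and $x_n\to x$, then $L_{F_n}w_n(x_n)\to L_Fw(x)$.

(c) If $G\le d+1$ is a $\Gamma$-invariant density with $G\ge L_FG$, then $G\in\mathcal C$.

**Proof of Lemma 2.3 :** (a) Almost surely, exactly one vertex of a random simplex maximizes $N_F$. Exchangeability gives the first assertion. The last follows from the convexity of the sublevel sets of $N_F$.

(b) If uniformly bounded functions $h_n$ converge almost everywhere to $h$ and $w_n\to w$ weakly in $L^1$, then $\int h_nw_n\to\int hw$. This follows from Egorov's theorem, since the $w_n$ are uniformly integrable and tight.

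The product densities $F_n^{\otimes d}$ are bounded and tight, and their integrals over product sets converge. So they converge weakly to $F^{\otimes d}$. The moment bounds then give pointwise convergence of $\|\cdot\|_{F_n}$, $\xi_{F_n}$ and $N_{F_n}$. For $y\ne x$ and almost every $(X_1,\ldots,X_d)$, the point $x$ is not on the boundary of the simplex and $N_F(X_i)\neq N_F(y)$ for all $i$. The fact above gives $k_{F_n}(x_n,y)\to k_F(x,y)$, and a second application proves (b).

(c) Put $m(r)=\int_{|x|>r}G$. Integrating $G\ge L_FG$ over $R^d$ and using Lemma 2.1, we get $1\ge c_1r_1m(r_1)$. Hence $m(r_1)\le a_0$.

Next let $r\ge r_1$, $|y|>3r$ and $X_i\in B_{r_1}$. The subset $(y+S)/2$ of $S=S[y,X_1,\ldots,X_d]$ lies outside $B_r$ and has volume $2^{-d}\mathrm{vol}\,S$. Integrating over $\{|x|>r\}$ therefore gives $m(r)\ge2^{-d}c_1\,3r\,m(3r)$. By induction, $m(3^kr_1)\le a_k$. □

Now put

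$$W(z)=\exp(-z^\gamma),\qquad U(z)=\int_0^\infty W(z+h)\frac{h^{d-1}}{(d-1)!}\,dh.$$

Let $\varepsilon=1/4$ if $\gamma=1$, and $\varepsilon=\min\{1/4,(\gamma-1)/2\}$ otherwise. Given $F\in\mathcal C$ and $s\ge0$, write $\zeta=\xi_F-s$. On $\{\zeta\ge2\}$, define

$$\zeta_\pm=\zeta\mp\zeta^{-\varepsilon},\qquad w_\pm=W(\zeta_\pm),$$

so that $w_-\le w_+$.

**Lemma 2.4 :** There is a number $\zeta_0\ge\max\{2,z_1\}$, independent of $F\in\mathcal C$ and $s\ge0$, such that

$$L_Fw_+\le U(\zeta_+)\quad\text{and}\quad L_Fw_-\ge U(\zeta_-)\qquad\text{on }\{\zeta\ge\zeta_0\}.$$

**Proof of Lemma 2.4 :** Fix $x$ with $\zeta=\zeta(x)$ large, and drop the subscript $F$. By (A.1), $Lw_\pm(x)$ involves only points $y$ with $\xi(y)\ge\xi(x)$. Write $\psi=\psi(x)$, $Z=\zeta_\pm(x)$ and $\beta=\gamma Z^{\gamma-1}\ge1$. We have $\zeta\le\xi(x)\le2\psi$ and

$$W(Z+h)\le W(Z)e^{-\beta h}\qquad(h\ge0).\tag{A.2}$$

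Let $H$ be a random variable with density $W(Z+h)h^{d-1}/\{(d-1)!\,U(Z)\}$ on $(0,\infty)$. Substituting $t=\beta h$ and using dominated convergence, we get, as $\zeta\to\infty$,

$$\beta^dU(Z)/W(Z)\to1,\qquad E(\beta H)\to d,\qquad E(\beta H)^2=O(1).\tag{A.3}$$

*Step 1 : simplices with a second distant vertex.* Put $\eta=\psi^{-7/4}$ and $\mathcal A=\{\max_i\|X_i\|\le\eta\|x\|\}$. Since $d\ge2$, we have $\eta\|x\|\ge c\psi^{1/4}$. So $P(\mathcal A^c)$ decreases faster than any power of $\psi$, uniformly in $F$.

If $\xi(y)\ge\xi(x)$, then $\zeta_\pm(y)-Z\ge\{\xi(y)-\xi(x)\}/2$. Also $\mathrm{vol}\{\xi\le z\}\le Cz^{d^2}$ for large $z$. By (A.2), the contribution of $\mathcal A^c$ to $Lw_\pm(x)$ is at most $CP(\mathcal A^c)\psi^{d^2}W(Z)$. Since $\beta\le C\psi^{\gamma-1}$, (A.3) shows that this is $O(\zeta^{-2})U(Z)$.

*Step 2 : a change of variables.* On $\mathcal A$ we have $N(X_i)<N(x)$. If $x\in S[y,X_1,\ldots,X_d]$, convexity forces $N(y)\ge N(x)$, so the condition on $N$ in the kernel can be dropped. Almost surely, $x$ belongs to this simplex exactly when

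$$y=x+\sum_it_i(x-X_i)\quad\text{for some }t\in[0,\infty)^d.$$

Thus the contribution of $\mathcal A$ is

$$(d+1)E\Big\{1_{\mathcal A}\,|\det(x-X_1,\ldots,x-X_d)|\int_{[0,\infty)^d}w_\pm(y)\,dt\Big\}.$$

The determinant equals $\pm\det(x-X_1,X_2-X_1,\ldots,X_d-X_1)$. The moment bounds and the Cauchy–Schwarz inequality give

$$(d+1)E\{1_{\mathcal A}|\det(x-X_1,\ldots,x-X_d)|\}=\|x\|+O(1)=(\psi/d)^d\{1+O(\zeta^{-2})\}.$$

Put $\tau=\sum_it_i$ and $h=\psi\tau/d$. The image of the measure $(\psi/d)^d\,dt$ under $t\mapsto h$ is $h^{d-1}dh/(d-1)!$. It remains to estimate $w_\pm(y)$ in terms of $h$.

*Step 3 : expansion of the integrand.* Since $y=(1+\tau)x-\sum_it_iX_i$, on $\mathcal A$ we have

$$\|y\|=\|x\|\,[1+\tau\{1+O(\eta)\}],\qquad\Big|\frac y{|y|}-\frac x{|x|}\Big|=O(\eta\min\{\tau,1\}).$$

It follows that $\zeta_\pm(y)-Z\ge c\min\{h,h^{1/d}\}$. When $\beta h>(\log\zeta)^{2d}$, (A.2) then gives $w_\pm(y)\le W(Z)\exp\{-c(\beta h)^{1/d}\}$. So this range contributes $O(\zeta^{-2})U(Z)$. The same range contributes $O(\zeta^{-2})$ to $E(\beta H)^k$ for $k=0,1,2$.

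When $\beta h\le(\log\zeta)^{2d}$, Taylor expansion gives

$$\xi(y)-\xi(x)=h\Big\{1+\frac{b-(d-1)h/2}{\psi}+O(\zeta^{-7/4})\Big\}.$$

Consequently,

$$\zeta_\pm(y)=Z+h+h\{e(h)+O(\zeta^{-7/4})\},\qquad e(h)=\pm\varepsilon\zeta^{-1-\varepsilon}+\frac{b-(d-1)h/2}{\psi}.$$

Since $-W'/W=\beta\{1+O(h/\zeta)\}$ on $[Z,Z+2h]$, we obtain

$$w_\pm(y)=W(Z+h)\{1-\beta h\,e(h)+O(\zeta^{-3/2})\}.$$

Combining the three steps,

$$\frac{Lw_\pm(x)}{U(Z)}=1\mp\varepsilon\zeta^{-1-\varepsilon}E(\beta H)-\frac1\psi E\Big\{\beta H\Big(b-\frac{d-1}2H\Big)\Big\}+O(\zeta^{-3/2}).$$

If $\gamma=1$, then $\beta=1$ and $H$ has the gamma distribution with shape $d$. The third term vanishes, because $bd=(d-1)d(d+1)/2$. If $\gamma>1$, then $b=0$ and the third term is $O(1/(\beta\psi))=O(\zeta^{-\gamma})$. In both cases the ratio is $1\mp\{d\varepsilon+o(1)\}\zeta^{-1-\varepsilon}$, uniformly in $F$ and $s$. □

Define $\vartheta$ on $[0,\infty)$ by $\vartheta(0)=0$, $\vartheta(U(z))=W(z)$ for $z\ge1$, $\vartheta(t)=t$ for $t\ge1$, and linear interpolation on $[U(1),1]$. By (A.2), $U\le W$ on $[1,\infty)$. Hence $\vartheta$ is continuous and strictly increasing, and

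$$t\le\vartheta(t)\le\max\{1,t\}.$$

It is Lipschitz on $[t_0,\infty)$ for each $t_0>0$. For $\gamma=1$ we have $U=W$, so $\vartheta(t)=t$.

Polar co-ordinates show that $\mathrm{vol}\{z\le\xi_F\le z+1\}\to\infty$ as $z\to\infty$, uniformly in $F$. We now fix $s$ so large that

$$\int_{\zeta_0\le\zeta\le\zeta_0+1}w_-\ge1\quad\text{for every }F\in\mathcal C.\tag{A.4}$$

**Lemma 2.5 :** Let $F\in\mathcal C$, $R>\zeta_0$ and $\Omega=\{\zeta<R\}$. There is exactly one non-negative integrable function $w$ such that

$$w=\vartheta(L_Fw)\ \text{ on }\Omega,\qquad w=w_+\ \text{ outside }\Omega.$$

It satisfies $w_-\le w\le w_+$ on $\{\zeta\ge\zeta_0\}$. Its integral $M$ lies in $[1,C]$, with $C$ independent of $F$ and $R$. The map $T_R(F)=w/M$ is a weakly continuous map of $\mathcal C$ into itself.

**Proof of Lemma 2.5 :** The function $L_F(w_+1_{\Omega^c})$ is continuous by Lemma 2.3(b). It is also positive. Indeed, for any $x$ and almost all $X_1,\ldots,X_d\in B_{r_1}$, the points $y$ with $x\in S[y,X_1,\ldots,X_d]$ form a cone of infinite volume. So this function is at least some $t_0>0$ on the bounded set $\Omega$. Let $\ell$ be the Lipschitz constant of $\vartheta$ on $[t_0,\infty)$.

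Put $v(x)=\mathrm{vol}\{y\in\Omega:N_F(y)\ge N_F(x)\}$. Since the level sets of $N_F$ are null,

$$\int_{y\in\Omega,\ N_F(y)\ge N_F(x)}e^{\lambda v(y)}dy\le e^{\lambda v(x)}/\lambda\qquad(\lambda>0).\tag{A.5}$$

Consider bounded non-negative measurable functions on $\Omega$, extended by $w_+$ outside. By Lemma 2.3(a) and (A.5), the map $w\mapsto\vartheta(L_Fw)$ is a contraction for the norm $\sup_\Omega e^{-\lambda v}|w|$ with $\lambda=2(d+1)\ell$. Every integrable solution is bounded, so existence and uniqueness follow. Uniqueness implies $\Gamma$-invariance. By (A.1) and Lemma 2.4, the contraction preserves the closed condition $w_-\le w\le w_+$ on $\{\zeta\ge\zeta_0\}$. Hence the solution satisfies this condition, and $M\ge1$ by (A.4).

The integral of $w_+$ over $\{\zeta\ge\zeta_0\}$ and the volume of $\Omega_0=\{\zeta<\zeta_0\}$ are at most $C$. For $x\in\Omega_0$, we therefore have

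$$w(x)\le C+(d+1)\int_{y\in\Omega_0,\ N_F(y)\ge N_F(x)}w(y)\,dy.$$

Using (A.5) for $\Omega_0$ with $\lambda=2(d+1)$, we get $w\le C$ on $\Omega_0$. Thus $M\le C$.

Next, $w\le\max\{1,(d+1)M\}=(d+1)M$. On $\Omega$ we have $w\ge L_Fw$ because $\vartheta(t)\ge t$. Outside $\Omega$ we have $L_Fw=L_Fw_+\le U(\zeta_+)\le w$. So $w/M\in\mathcal C$ by Lemma 2.3(c).

Finally, let $F_n\to F$ weakly, with solutions $w_n$. Every subsequence of $(w_n)$ has a weakly convergent subsequence, since $w_n\in[1,C]\cdot\mathcal C$. Call its limit $\tilde w$. We have $\xi_{F_n}\to\xi_F$ pointwise. By Lemma 2.3(b), this subsequence converges pointwise to $\vartheta(L_F\tilde w)$ on $\Omega$ and to $w_+$ on $\{\zeta>R\}$. Weak and almost everywhere limits agree, so $\tilde w=w$ almost everywhere by uniqueness. This proves continuity. □

**Proof of Theorem 2.1 :** The Schauder–Tychonoff theorem states that a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point. So there is $F_R\in\mathcal C$ with $T_R(F_R)=F_R$. Let $w_R=M_RF_R$ be the corresponding solution. Choose a sequence $R\to\infty$ along which $F_R\to g$ weakly and $M_R\to M\in[1,C]$. By Lemma 2.3(a) and (b), for every $x$,

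$$w_R(x)\to\vartheta\{M\,SD(g,x)\}.$$

Hence $g$ has a continuous version satisfying (2.1) with $\theta(t)=\vartheta(Mt)/M$. For $\gamma=1$, $\theta$ is the identity.

The bounds $w_-\le w_R\le w_+$ pass to the limit. With $\zeta=\xi_g-s$, they give

$$\big|\{-\log(Mg)\}^{1/\gamma}-\zeta\big|\le\zeta^{-\varepsilon}\quad\text{on }\{\zeta>\zeta_0\}.$$

This implies (2.2). In particular, $g>0$ outside a bounded set. So $SD(g,\cdot)$ is positive everywhere, and hence so is $g$.

(i) This is the monotonicity of SD for symmetric distributions (Liu, 1990), and we recall the reason. Almost surely, $1\{x\in S\}-1\{kx\in S\}$ is a sum over the facets crossed by the segment $[x,kx]$. A facet contributes $+1$ if the remaining vertex is on the same side as $x$, and $-1$ otherwise. That side contains the origin, so it has probability at least $1/2$.

(ii) The density $g$ has mean zero, and its dispersion matrix is a multiple of $I$. If it is elliptic, it is therefore spherical. Then $\psi_g$ is radial, and (2.2) forces $q$ to be constant.

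Similarly, suppose that $g_2(x)=|\det A|\,g_1(Ax+a)$. Then $a=0$ and $A=\lambda O$, with $\lambda>0$ and $O$ orthogonal. By definition, $\psi_{g_2}(x)=\lambda^{-1}\psi_{g_1}(Ax)$. The leading terms in (2.2) give $\lambda=1$, and the remaining terms show that $q_2-q_1\circ O$ is constant.

(iii) Only smoothness remains. Let $\mathcal S$ be the class of measurable functions $f$ for which $(1+|x|)^pf(x)$ is bounded for every $p$. For $f_0,\ldots,f_d\in\mathcal S$, put

$$\Lambda(x)=\int1\{x\in S[z_0,\ldots,z_d]\}\prod_if_i(z_i)\,dz_0\cdots dz_d.$$

Clearly $\Lambda\in\mathcal S$. Suppose that $|v|\le1$ and exactly one of $x$ and $x+v$ lies in the simplex. Then some point of the segment between them is a convex combination of $d$ vertices. The vertex with the largest weight lies within distance $d|v|$ of the affine hull of $x$ and the other $d-1$. Given the other vertices, it is thus confined to a slab of width $2d|v|$. Also $1+|x|\le2\prod_i(1+|z_i|)$. Therefore, for each $p$,

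$$|\Lambda(x+v)-\Lambda(x)|\le C_p|v|(1+|x|)^{-p},$$

and the first weak derivatives of $\Lambda$ belong to $\mathcal S$.

Translating all the $f_i$ translates $\Lambda$, so derivatives of $\Lambda$ can also be distributed over the $f_i$ by the product rule. Consequently, if the weak derivatives of $g$ up to order $k$ belong to $\mathcal S$, so do those of $g=SD(g,\cdot)$ up to order $k+1$. Since $g\in\mathcal S$ by (2.2), induction completes the proof. □

**Proof of Theorem 2.2 :** (i) By (2.1) and affine invariance, $f_j$ is a strictly increasing function of $SD(f_j,\cdot)$, and this function does not depend on $j$. For each $x$, the sample depths converge almost surely. So the classifier eventually selects a maximizer of $f_j(x)$, however ties are broken. Dominated convergence gives $\Delta_{\mathbf n}\to\Delta$.

(ii) Since $\int SD_{n_j}(j,x)dx=V_j$, the function $\hat f_j=SD_{n_j}(j,\cdot)/V_j$ is a density. The classifier maximizes $\pi_j\hat f_j$, so

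$$\Delta^*_{\mathbf n}-\Delta\le\sum_j\pi_jE\int|\hat f_j-f_j|.$$

Each term is affine invariant, and we may take $f_j=g_j$ in bounding it. Then $\int|\hat f_j-g_j|\le2\int|SD_{n_j}(j,\cdot)-g_j|$. The U-statistic $SD_{n_j}(j,x)$ has mean $g_j(x)$. The variance of a U-statistic of order $m$ is at most $m/n$ times that of its kernel (Serfling, 1980, Section 5.2.1), which here gives the bound $(d+1)g_j(x)/n_j$. The stated inequality follows, and $\int\sqrt{g_j}<\infty$ by (2.2). □

For Theorem 3.1, we use the definition of $HD(f,\cdot)$ for any integrable $f\ge0$. It is monotone in $f$, and $|HD(f,x)-HD(\tilde f,x)|\le\int|f-\tilde f|$. Applied to translates, this inequality shows that $HD(f,\cdot)$ is continuous. Call a polytope *general* if it has the origin in its interior and no two parallel facets. Every convex body with the origin in its interior is a limit of general polytopes.

**Lemma 3.1 :** Let $P$ be a general polytope, $0<\eta<1$ and $r>0$. Let $H_1,\ldots,H_m$ be the closed outer half-spaces bounded by the facet hyperplanes of $(1+\eta)P$. There are a general polytope $Q\supset B_r$ and numbers $0<\sigma<\tau$ such that $\mathrm{vol}(Q\cap H_i)\le\sigma$ for all $i$, and $HD(1_Q,\cdot)\ge\tau$ on $(1-\eta)P$.

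**Proof of Lemma 3.1 :** Let $h$ be the support function of $P$ on the unit sphere, with minimum $h_0>0$ and maximum $\kappa$. Let $u_i$ be the outer facet normals. No two of them are antipodal, so there is a continuous function $0\le\chi\le1$ with $\chi(u_i)=1$ and $\chi(u)\chi(-u)=0$. The function

$$p(u)=\chi(-u)\{\kappa-h(-u)\}-\chi(u)\{\kappa-h(u)\}$$

is odd. It satisfies $p-h\ge-\kappa$, with equality at each $u_i$.

The hemispherical transform sends each spherical harmonic of odd degree to a nonzero multiple of itself (see Groemer, 1996, Section 3.4). Let $\nu$ be the volume of the unit ball in $R^{d-1}$. By polynomial approximation, there is an odd polynomial $\varphi$ such that

$$\tilde p(u)=\nu^{-1}\int_{|\omega|=1,\ u'\omega>0}\varphi(\omega)\,d\omega$$

satisfies $|\tilde p-p|\le\eta h_0/2$.

For large $L$, the set $Q_L=\{\rho\omega:|\omega|=1,\ 0\le\rho\le L+\varphi(\omega)\}$ is convex and contains $B_{2r}$. Compute its volume in $\{u'x\ge0\}$ by polar co-ordinates. Estimate its volume in $\{0\le u'x\le t\}$ by comparison with the balls of radii $L\pm\max|\varphi|$. This gives

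$$\frac{\mathrm{vol}(Q_L\cap\{u'x\ge t\})-\tfrac12\mathrm{vol}\,B_L}{\nu L^{d-1}}\to\tilde p(u)-t,$$

uniformly for $|u|=1$ and $0\le t\le2\kappa$.

The limit is at most $-\kappa-\eta h_0/2$ for $u=u_i$ and $t=(1+\eta)h(u_i)$. It is at least $-\kappa+\eta h_0/2$ for any $u$ and $t=(1-\eta)h(u)$. Every closed half-space meeting $(1-\eta)P$ contains a half-space of the latter kind. So for large $L$ there is a positive gap between the two groups of volumes. The gap persists when $Q_L$ is replaced by a sufficiently close general polytope. □

**Proof of Theorem 3.1 :** Assume that the origin is interior to $K$. Start with a general polytope $P_0$ close to $K$ and a small $\eta_0\le1/2$. Given $P_n$ and $\eta_n$, Lemma 3.1 provides a general polytope $P_{n+1}\supset4P_n$ and numbers $\sigma_n<\tau_n$. Put $\delta_n=(\tau_n-\sigma_n)/4$, and write $P_n^\pm=(1\pm\eta_n)P_n$. Choose $0<\eta_{n+1}\le1/2$ so small that

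$$\int\big|(1\pm\eta_{n+1})1_{P^\pm_{n+1}}-1_{P_{n+1}}\big|\le\delta_n.$$

Then $P_n^+\subset P_{n+1}^-$, and these sets exhaust $R^d$.

For positive weights $\alpha_0=1,\alpha_1,\ldots$, define

$$f_\pm=\sum_n(1\pm\eta_n)\alpha_n1_{P_n^\pm},\qquad A_n^\pm=\sum_{m\ge n}(1\pm\eta_m)\alpha_m,$$

$$s_n=\alpha_{n+1}(\sigma_n+2\delta_n),\qquad t_n=\alpha_{n+1}(\tau_n-\delta_n).$$

Let the weights decrease so fast that $t_{n+1}<s_n$, $t_n\to0$, $A_{n+1}^+<A_n^-$ and

$$\sum_{m\ge n+2}2\alpha_m\mathrm{vol}\,P_m^+\le\alpha_{n+1}\delta_n.$$

Each requirement is met by taking every weight small enough in terms of its predecessors.

On $P_n^-$, the term with index $n+1$ alone gives $HD(f_-,\cdot)\ge t_n$. A point outside $P_n^+$ lies in an outer facet half-space of $P_n^+$, which receives no mass from the terms with index at most $n$. So $HD(f_+,\cdot)\le s_n$ outside $P_n^+$.

We have $t_{n+1}<s_n<t_n$ and $A_{n+1}^-<A_{n+1}^+<A_n^-$. Hence there is a continuous, strictly increasing function $\vartheta_0<A_0^+$ on $[0,\infty)$ with

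$$\vartheta_0(0)=0,\qquad\vartheta_0(t_n)=A_n^-,\qquad\vartheta_0(s_n)=A_{n+1}^+.$$

The monotone map $Tf=\vartheta_0\{HD(f,\cdot)\}$ then satisfies $Tf_-\ge f_-$ and $Tf_+\le f_+$. The iterates $T^kf_+$ decrease, pointwise and in $L^1$, to a function $f$ with $f=Tf$ and $f_-\le f\le f_+$. So $g=f/\int f$ is continuous, positive and a strictly increasing function of its own half-space depth.

The approximation and the tail bound hold if $P_0$ is close enough to $K$ and $\eta_0,\alpha_1,\alpha_2,\ldots$ are small enough. Bayes consistency follows as in Theorem 2.2(i). Finally, suppose that $g$ is elliptic. Then the convex set $\{g\ge1/(2\,\mathrm{vol}\,K)\}$ is an ellipsoid, and its symmetric difference with $K$ has volume at most $2\epsilon\,\mathrm{vol}\,K$. For small $\epsilon$ this is impossible unless $K$ is an ellipsoid. □

**Proof of Theorem 3.2 :** Put $\Phi(x)=E|\det(X_1-x,\ldots,X_d-x)|^\delta$. The determinant is affine in $x$ and is almost surely nonzero at any fixed $x$. Its zero set separates any two given points with positive probability. So $\Phi$ is differentiable and strictly convex, and it tends to infinity with $|x|$.

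Suppose that $\Phi(x)<\Phi(y)$ but $g(x)<g(y)$. Consider the populations $g$ and $g(\cdot-\mu)$ with $\mu=x-y$. By the strong law for U-statistics, at every point near $x$ the classifier eventually chooses the population with the strictly smaller density. By Fatou's lemma, this contradicts Bayes consistency. By continuity and strict convexity, we conclude that $\Phi(x)\le\Phi(y)$ implies $g(x)\ge g(y)$. Thus $K_t=\{g\ge t\}$ is a compact sublevel set of $\Phi$ for $0<t<\max g$.

Let $(X,T)$ be uniformly distributed under the graph of $g$. Take any direction as the last co-ordinate axis, and let $\bar X$ consist of the other co-ordinates. Given $(\bar X,T)$, the last co-ordinate is uniform on a chord of $K_T$. Write it as $m+Y$, where $m=m(\bar X,T)$ is the midpoint. Jensen's inequality gives $E|m|^\delta<\infty$, and Hölder's inequality justifies the expectations below. Since $\Phi$ has equal values at the two ends of the chord, $E\{\partial_d\Phi(X)\mid\bar X,T\}=0$. Hence

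$$E\{m\,\partial_d\Phi(X)\}=0.\tag{A.6}$$

Take independent copies indexed by $i=0,\ldots,d$. Expanding in the last co-ordinates,

$$\det(X_1-X_0,\ldots,X_d-X_0)=B+Y^*,\qquad B=\sum_i\lambda_im_i,\quad Y^*=\sum_i\lambda_iY_i,$$

where $\lambda_i$ depends only on the $\bar X_k$ with $k\ne i$. Apply (A.6) to each copy, differentiate under the expectation defining $\Phi$, and add. This gives

$$E\{B\,|B+Y^*|^{\delta-1}\,\mathrm{sign}(B+Y^*)\}=0.$$

Given all the $(\bar X_i,T_i)$, the number $B$ is fixed, while $Y^*$ is symmetric and has $0$ in its support. The conditional expectation is therefore strictly positive unless $B=0$. So $B=0$ almost surely, which means that the points $(\bar X_i,m_i)$ are almost surely affinely dependent. Their common distribution is then supported on a hyperplane. As $\bar X$ has a density, $m=l(\bar X)$ almost surely for an affine function $l$. Consequently, $g$ is invariant under the affine reflection $(\bar x,x_d)\mapsto(\bar x,2l(\bar x)-x_d)$.

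We have found such a reflection along every direction. All of them preserve $K_t$, and hence its unique inscribed ellipsoid of maximal volume. Fix $t$, and make this ellipsoid the unit ball by an affine change of variables. The reflections become the orthogonal reflections along all directions, and these generate the orthogonal group. Thus $g$ is spherical in the new variables. It is non-increasing along rays because the sets $K_t$ are convex. □
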